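# WEIGHTED PALAIS-SMALE CONDITIONS AND THE DIMENSION OF THE EXCEPTIONAL SET IN THE MONOTONICITY TRICK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone families of functionals with a common minimax geometry. Under a coercivity assumption of power $p$, a Palais-Smale condition with weight $(1+\|u\|)^k$, $k>1$, gives critical points outside a set of parameters of dimension at most $(k-1)/(k-1+p)$. For families such as $A(u)-\lambda|u|^2$ on $\mathbb R^n$, $n\ge2$, where all derivatives of $A$ of order at least two are bounded, no compactness condition is needed and the dimension is at most $(n-1)/(n+1)$. The second bound is optimal, and so is the first for $p=2$. We apply the second bound to elliptic problems whose nonlinearity has bounded derivatives and whose potential is nonresonant.

*Mathematics Subject Classification.* 58E05, 35J61, 28A78.
*Key words and phrases.* Palais-Smale condition; monotonicity trick; exceptional set; nonresonance.

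## 1. Introduction

Let $X$ be a Banach space and let $\Phi\in C^1(X,\mathbb R)$ have a minimax geometry at the level $c$. Given a continuous nondecreasing function $\alpha:[0,\infty[\to]0,\infty[$, one looks for a sequence such that
$$\Phi(u_j)\to c,\qquad \alpha(\|u_j\|)\,\|\Phi'(u_j)\|\to0. \tag{1.1}$$
Following El Amrouss and Tsouli [7], we say that $\Phi$ satisfies $(C_c^\alpha)$ if every such sequence has a convergent subsequence. The faster $\alpha$ grows, the weaker this condition is.

Sequences (1.1) exist whenever $\int_0^\infty ds/\alpha=\infty$; see Cerami [3] and Zhong [16]. Faster weights, such as $(1+s)^k$ with $k>1$, were proposed in [7] for minimization, under the assumption that a bounded minimizing sequence exists. This leaves the question of what such weights give when no bound is known.

Another way to recover compactness is the monotonicity trick of Struwe [13], in the abstract forms of Jeanjean [8] and Jeanjean and Toland [9]. For a family $A-\lambda B$, it gives bounded Palais-Smale sequences for almost every $\lambda$. These theorems give no bound below one for the dimension of the exceptional set.

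We obtain two such bounds. Theorem 2.2 associates a gauge function to every weight with $\int_0^\infty ds/\alpha<\infty$. Under a coercivity assumption, this gauge controls the set of parameters for which no sequence (1.1) exists. For $\alpha=(1+s)^k$, the resulting dimension tends to $0$ as $k\to1$, which is Cerami's case, and to $1$ as $k\to\infty$.

Theorem 2.4 replaces compactness by bounds on derivatives. For monotone $C^r$ families on $\mathbb R^n$ modelled on $A-\lambda|u|^2$, with $n\ge2$ and $r\ge2n-2$, the parameters without critical points form a set of upper box dimension at most
$$d(n,r)=\frac{n-1}{\,n+1-2(n-1)/r\,}<1 .$$
In particular $d(n,\infty)=(n-1)/(n+1)$, the value that a weight of order $k=n$ gives when $B=|u|^2$.

Section 3 shows that the gauge is exact in the quadratic case and that $d(n,r)$ cannot be lowered. In Section 4 we consider elliptic problems with a nonresonance condition on the potential only. Such conditions go back to Dolph [6], and are usually combined with further asymptotic conditions on the nonlinearity, as in [4]. For nonlinearities with bounded derivatives we prove solvability outside a set of dimension at most $d(n,r)$, where $n$ counts the eigenvalues lying between the bounds of the first derivative. This exponent is optimal for systems with Neumann conditions.

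Several tools come from earlier work. Minimax problems confined to a ball were studied by Schechter [12]; see also [5]. The study of critical values through Taylor polynomials and semialgebraic geometry is due to Yomdin [15]. Sums over gaps, as in Definition 2.1, were used by Bates and Norton [2] to describe sets of critical values. The nested boxes of Section 3 follow an idea of Whitney [14].

## 2. Variants of the monotonicity trick

Let $\Lambda=[\lambda_0,\lambda_1]$ with $\lambda_0<\lambda_1$. Let $D$ be a compact metric space, $D_0\subset D$ a closed set, and $\gamma_0:D_0\to X$ a continuous map. For a family $(\Phi_\lambda)_{\lambda\in\Lambda}$, put
$$\Gamma=\{\gamma\in C(D,X):\gamma=\gamma_0\text{ on }D_0\},\qquad c(\lambda)=\inf_{\gamma\in\Gamma}\max_D\Phi_\lambda\circ\gamma .$$
With the convention $\sup\emptyset=-\infty$, the geometric assumption is
$$c(\lambda)>\sup_{D_0}\Phi_\lambda\circ\gamma_0\quad\text{for every }\lambda\in\Lambda. \tag{G}$$
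It covers minimization, mountain passes and saddle points. From now on, a *weight* is a continuous nondecreasing function $\alpha>0$ on $[0,\infty[$ such that $T(R)=\int_R^\infty ds/\alpha(s)$ is finite.

**Definition 2.1.** Given a weight $\alpha$ and $p>0$, let
$$h(\ell)=\inf_{R\ge0}\{\ell R^p+T(R)\}.$$
A set $E\subset\Lambda$ is *$(\alpha,p)$-thin* if the sums $\sum_i h(x_{i+1}-x_i)$ are bounded over all finite increasing sequences $(x_i)$ in $E$.

The function $h$ is nondecreasing and bounded by $T(0)$. Since $h(\ell)\ge\min\{\ell R^p,T(R)\}$ for every $R$, we have $h(\ell)/\ell\to\infty$ as $\ell\to0$. An $\ell$-separated subset of a thin set has at most $1+C/h(\ell)$ points. Hence thin sets have measure zero.

**Examples.**

1. If $\alpha(s)=(1+s)^k$ with $k>1$, then $h(\ell)\asymp\ell^{d}$ near $0$, where $d=(k-1)/(k-1+p)$. Thin sets have upper box dimension at most $d$. Conversely, sets of upper box dimension less than $d$ are thin, as one sees by grouping the differences $x_{i+1}-x_i$ dyadically.
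2. If $\alpha(s)=(1+s)\log^2(2+s)$, then $h(\ell)\asymp1/|\log\ell|$ near $0$, and thin sets have dimension zero.

**Theorem 2.2.** *Let $\Phi_\lambda=A-\lambda B$ satisfy (G), where $A,B\in C^1(X,\mathbb R)$, $B\ge0$ and, for some $p>0$,*
$$\|u\|^p\le C(1+|A(u)|+B(u))\quad\text{for all }u\in X. \tag{2.1}$$
*Let $\alpha$ be a weight. For $\varepsilon>0$, let $E_\varepsilon$ be the set of $\lambda\in\Lambda$ such that*
$$\alpha(\|u\|)\|\Phi_\lambda'(u)\|\ge\varepsilon\quad\text{whenever }|\Phi_\lambda(u)-c(\lambda)|<\varepsilon ,$$
*and put $E=\bigcup_{j\ge1}E_{1/j}$. Then:*

(i) *every $E_\varepsilon$ is $(\alpha,p)$-thin;*

(ii) *if $\lambda\in\Lambda\setminus E$, then $\Phi_\lambda$ has a sequence (1.1) at the level $c(\lambda)$, and this level is critical if $\Phi_\lambda$ satisfies $(C^\alpha_{c(\lambda)})$;*

(iii) *if $\alpha(s)=(1+s)^k$ with $k>1$, the Hausdorff and packing dimensions of $E$ are at most $(k-1)/(k-1+p)$.*

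The proof rests on the following lemma.

**Lemma 2.3.** *Let $\lambda\in E_\varepsilon$, $c=c(\lambda)$ and $0<\eta<\varepsilon$. Suppose that $\gamma\in\Gamma$ satisfies $\Phi_\lambda\circ\gamma\le c+\eta$, and that $\|\gamma(z)\|\le R$ whenever $\Phi_\lambda(\gamma(z))\ge c-\eta$. Then $\varepsilon T(R)\le4\eta$.*

*Proof.* Otherwise there is $R'>R$ with $\varepsilon\int_R^{R'}ds/\alpha>4\eta$. Choose $0<\eta'<\eta/2$ with $c-2\eta'>\sup_{D_0}\Phi_\lambda\circ\gamma_0$.

A partition of unity gives a locally Lipschitz vector field $V$ on $\{|\Phi_\lambda-c|<\varepsilon\}$ such that
$$\|V\|\le1,\qquad\langle\Phi_\lambda'(u),V(u)\rangle\ge\frac{\varepsilon}{2\alpha(\|u\|)} .$$
Let $\chi:X\to[0,1]$ be locally Lipschitz, equal to $1$ on $\{c-\eta'\le\Phi_\lambda\le c+\eta\}$ and to $0$ outside $\{c-2\eta'<\Phi_\lambda<c+(\eta+\varepsilon)/2\}$. The flow of $-\chi V$ is global, does not increase $\Phi_\lambda$, and fixes $\gamma_0(D_0)$.

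Consider a trajectory $u(s)$ which starts on $\gamma(D)$ and stays in $\{\Phi_\lambda\ge c-\eta'\}$ for $0\le s\le S$. Then
$$\frac\varepsilon2\int_0^S\frac{ds}{\alpha(\|u(s)\|)}\le2\eta .$$
The function $\|u(s)\|$ is $1$-Lipschitz and $\|u(0)\|\le R$, so it cannot reach $R'$. Hence $S\le4\eta\alpha(R')/\varepsilon$. After any longer time, the flow carries $\gamma$ to an element of $\Gamma$ on which $\Phi_\lambda\le c-\eta'$. This contradicts the definition of $c$. □

*Proof of Theorem 2.2.* The function $c$ is nonincreasing and bounded on $\Lambda$. Let $\lambda\in E_\varepsilon$ and $\mu=\lambda-\ell\in\Lambda$ with $\ell>0$, and put
$$\eta=c(\mu)-c(\lambda)+\ell\ge\ell .$$
We claim that $h(\ell)\le C_\varepsilon\eta$, with $C_\varepsilon$ independent of $\lambda$ and $\mu$.

If $\eta\ge\varepsilon$, this follows from $h\le T(0)$. If $\eta<\varepsilon$, choose $\gamma\in\Gamma$ with
$$\Phi_\lambda\circ\gamma\le\Phi_\mu\circ\gamma\le c(\mu)+\ell=c(\lambda)+\eta .$$
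At a point $u\in\gamma(D)$ where $\Phi_\lambda(u)\ge c(\lambda)-\eta$, we have $B(u)\le2\eta/\ell$ and $|A(u)|\le|c(\lambda)|+\varepsilon+|\lambda|B(u)$. So (2.1) gives $\|u\|^p\le C_1\eta/\ell$. Lemma 2.3 with $R^p=C_1\eta/\ell$ now yields
$$h(\ell)\le\ell R^p+T(R)\le(C_1+4/\varepsilon)\eta,$$
which proves the claim.

Along an increasing sequence in $E_\varepsilon$, the numbers $\eta$ telescope:
$$\sum_i h(x_{i+1}-x_i)\le C_\varepsilon\big(c(\lambda_0)-c(\lambda_1)+\lambda_1-\lambda_0\big).$$
This is (i). Assertion (ii) follows from the definition of $E$, and (iii) from Example 1. □

We now drop the compactness condition. Let $X=\mathbb R^n$, and let $\Phi(\lambda,u)=\Phi_\lambda(u)$ be of class $C^r$ near $\Lambda\times\mathbb R^n$. We assume that, on $\Lambda\times\mathbb R^n$ and for some $\kappa>0$,
$$\begin{gathered}\partial_\lambda\Phi\le-\kappa|u|^2,\qquad|\nabla_u\Phi|\le C(1+|u|),\\ |\partial_\lambda^iD_u^j\Phi|\le C_{ij}(1+|u|)^i\quad\text{for }2\le i+j\le r .\end{gathered}\tag{S}$$
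This holds for $A(u)-\lambda|u|^2$ if the derivatives of $A$ of orders $2$ to $r$ are bounded. Nonlinear dependence on $\lambda$ will be needed in Section 4.

**Theorem 2.4.** *Let $n\ge2$ and $2n-2\le r\le\infty$, and assume (G) and (S). Then the set of $\lambda\in\Lambda$ for which $\Phi_\lambda$ has no critical point has upper box dimension at most $d(n,r)$.*

*More precisely, let $r<\infty$, $m=n-1$ and $e=mr/(r-m)$. For large $R$, the set $F_R$ of parameters without a critical point in $\{|u|\le R\}$ is covered by at most $CR^e$ intervals of total length at most $CR^{-2}$.*

We need two lemmas. Fix $\gamma_*\in\Gamma$. For $R>\max|\gamma_*|$, define $c_R(\lambda)$ like $c(\lambda)$, using only the maps $\gamma\in\Gamma$ with values in $\bar B_R=\{|u|\le R\}$. The function $c_R$ is nonincreasing, and
$$c(\lambda_1)\le c(\lambda)\le c_R(\lambda)\le\max\Phi_{\lambda_0}\circ\gamma_* .$$
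Thus $|c_R|\le M_0$, with $M_0$ independent of $R$.

**Lemma 2.5.** *If $\lambda\in F_R$, then $c_R(\lambda)$ is a critical value of the restriction of $\Phi_\lambda$ to $\partial B_R$.*

*Proof.* Suppose not, and let $Z=\{\Phi_\lambda=c_R(\lambda)\}\cap\bar B_R$. Near each point of this compact set there is a smooth vector field, tangent to $\partial B_R$ along $\partial B_R$, in whose direction $\Phi_\lambda$ has negative derivative.

Gluing these fields gives a smooth compactly supported field $V$, tangent to $\partial B_R$, with $\nabla\Phi_\lambda\cdot V\le0$ everywhere and strict inequality on $Z$. By (G) we may take $V=0$ on $\gamma_0(D_0)$.

The time-one map of $V$ preserves $\bar B_R$ and sends $\{\Phi_\lambda\le c_R(\lambda)\}\cap\bar B_R$ into $\{\Phi_\lambda<c_R(\lambda)\}$. By compactness it does the same for a slightly higher sublevel set. This contradicts the definition of $c_R(\lambda)$. □

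The next lemma uses a theorem of Kurdyka [10], in the version with parameters due to Kurdyka and Parusiński [11]:

> Every semialgebraic set $Y\subset\mathbb R^l\times\mathbb R^j$ is a finite union of sets $Y^i$ with the following property. For every $\pi\in\mathbb R^j$, any two points $x,x'$ of the fibre $Y^i_\pi\subset\mathbb R^l$ are joined in that fibre by an arc of length at most $M_1|x-x'|$, where $M_1$ does not depend on $\pi$.

**Lemma 2.6.** *For integers $m\ge1$ and $r\ge2$, there are constants $N_0,C_0$ with the following property. Let $f(s,y)$ be of class $C^r$ on $[0,1]\times[0,1]^m$, with $|D^rf|\le\eta$ and $\partial_sf\le-a$, where $a\ge C_0\eta>0$. Then $\{\nabla_yf=0\}$ is a union of at most $N_0$ sets, on each of which*
$$a|s-s'|\le C_0\big(|f(s,y)-f(s',y')|+\eta\big).$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $r-1$ at the centre of the cube. On the cube,
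$$|f-P|+|\nabla(f-P)|\le\eta':=C(m,r)\eta .$$
If $C_0\ge2C(m,r)$, then $\partial_sP\le-a/2$ there. Hence $F(s,y)=(P(s,y),\eta'y)$ is a diffeomorphism from a slightly larger open cube onto its image.

Let $Z$ be the part of the closed cube where $|\nabla_yP|\le\eta'$. It contains $\{\nabla_yf=0\}$. The set $F(Z)$ is a fibre of a semialgebraic family that depends only on $m$ and $r$, the parameters being $\eta'$ and the coefficients of $P$. By the theorem above, it splits into at most $N_0$ pieces with the stated arc property.

On $F(Z)$, the first component of $F^{-1}$ has gradient $(1,-\nabla_yP/\eta')/\partial_sP$, whose norm is at most $3/a$. Integrating along an arc in one piece gives
$$a|s-s'|\le3M_1|F(s,y)-F(s',y')|\le3M_1\big(|f(s,y)-f(s',y')|+(2+\sqrt m)\eta'\big).\qquad\square$$

*Proof of Theorem 2.4.* Since $d(n,r)\to d(n,\infty)$ as $r\to\infty$, we may assume that $r$ is finite. Cover the unit sphere by the images of finitely many smooth maps $\Theta:[0,1]^m\to S^m$. For each of them, put
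$$g(s,y)=\Phi\big(s/R,\,R\,\Theta(y/R)\big),\qquad s\in R\Lambda,\ y\in[0,R]^m .$$
The derivatives of $R\,\Theta(y/R)$ of order $j$ are $O(R^{1-j})$. Since $r\ge2$, (S) and the chain rule give
$$\partial_sg\le-\kappa R,\qquad|\nabla_yg|\le CR,\qquad|D^rg|\le C .$$

Let $\rho=R^{-m/(r-m)}$. As $r\ge2m$, we have $1/R\le\rho\le1$. Cover the domain of $g$ by a grid of cubes of side $\rho$, shifting the last cube in each direction so that it lies in the domain. Keep only the cubes that meet $\{|g|\le M_0\}$.

Two points of $\{|g|\le M_0\}$ lying over the same $y$-cube satisfy $\kappa R|s-s'|\le2M_0+CR\rho$, and so $|s-s'|\le C\rho$. Therefore we keep at most
$$C(R/\rho)^m=C\rho^{-r}=CR^e$$
cubes. Rescale each of them to the unit cube. For large $R$, Lemma 2.6 applies with $a=\kappa R\rho$ and $\eta=C\rho^r$.

By Lemma 2.5, each $\lambda\in F_R$ gives, for some $\Theta$, a point $(R\lambda,y)$ at which $\nabla_yg=0$ and $g=c_R(\lambda)$. Hence $F_R$ is a union of at most $CR^e$ sets, on each of which
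$$R^2|\lambda-\lambda'|\le C\big(|c_R(\lambda)-c_R(\lambda')|+R^{-e}\big).$$
The closed convex hulls $I_i$ of these sets satisfy $R^2|I_i|\le C(\operatorname{osc}_{I_i}c_R+R^{-e})$.

Pass to a minimal subfamily with the same union. It splits into two families of pairwise disjoint intervals. As $c_R$ is monotone, $\sum_i\operatorname{osc}_{I_i}c_R\le4M_0$, and thus $\sum_i|I_i|\le CR^{-2}$.

It follows that $F_R$ is covered by $CR^e$ intervals of length $R^{-e-2}$. A parameter without critical points lies in every $F_R$. The upper box dimension of the set of such parameters is therefore at most $e/(e+2)=d(n,r)$. □

## 3. Examples

In this section $\Lambda=[0,1]$ and $\Phi_\lambda=A-\lambda|u|^2$ with $A\in C^\infty(\mathbb R^n)$. Our functions will satisfy
$$2|u|^2-Cu_n^2-C\le A(u)\le-\tfrac12|u|^2+C\operatorname{dist}(u,\mathcal L)^2+C \tag{3.1}$$
for some line $\mathcal L$ through $0$ that is not contained in $\{u_n=0\}$. Then (G) holds for the paths joining two distant opposite points of $\mathcal L$, because these paths cross $\{u_n=0\}$, where $\Phi_\lambda\ge-C$.

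**Theorem 3.1.**

(a) *Let $\alpha$ be a weight and $K\subset[0,1]$ a nonempty compact $(\alpha,2)$-thin set. There is $A\in C^\infty(\mathbb R^2)$ satisfying (3.1) such that $\Phi_\lambda$ satisfies $(C_c^\alpha)$ for all $\lambda\in[0,1]$ and $c\in\mathbb R$, while*
$$\inf\{\alpha(|u|)|\nabla\Phi_\lambda(u)|:u\in\mathbb R^2,\ \lambda\in K\}>0 .$$

(b) *Let $n\ge2$, $2n-2\le r\le\infty$ and $d<d(n,r)$. There is $A\in C^\infty(\mathbb R^n)$ satisfying (3.1), with bounded derivatives of orders $2$ to $r$, such that $\Phi_\lambda$ has no critical point for all $\lambda$ in a compact subset of $[0,1]$ of Hausdorff dimension greater than $d$.*

Both parts come from one construction. Write $d_K$ for the distance to $K$. The data are:

- a nonempty compact null set $K\subset[0,1]$;
- a continuous nonincreasing function $\beta:]0,\infty[\to]0,\frac12]$;
- a smooth function $\delta>0$ on $]0,\infty[$;
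- an integrable function $w_*\ge0$ supported in $[-1,2]$.

They are required to satisfy
$$\delta(t)+2t|\delta'(t)|\le\tfrac12\beta(t),\qquad w_*(\theta)\ge2t\ \text{ whenever }0<d_K(\theta)\le\beta(t). \tag{3.2}$$

Let $m=n-1$. We describe $u\ne0$ by $t=|u|^2$ and $y=(\theta,z)\in\mathbb R\times\mathbb R^{m-1}$, where $y-(6,0)$ is the stereographic projection of $u/|u|$ from the north pole. Thus the south pole is $y=(6,0)$ and the equator $\{u_n=0\}$ is $|y-(6,0)|=1$.

Fix a smooth function $a:\mathbb R\to\mathbb R$ such that:

- $a(\theta)=\theta$ on $[-2,3]$, and $a(\theta)=5(\theta-6)^2-2$ for $\theta\ge5$;
- $0<a'\le1$ on $]-3,4[$, and $a'<0$ on $]-\infty,-3[\,\cup\,]4,6[$;
- $a(\theta)\to+\infty$ as $\theta\to-\infty$.

Let $w=w_*+w_1$, where $w_1\ge0$ is smooth, supported in $[-4,5]$ and equal to $1$ on $[-\frac72,\frac92]$. Put $W(\theta)=\int_\theta^\infty w$. Let $\varphi\ge0$ be smooth, supported in $[-1,1]$ and of integral one. Define
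$$\epsilon=\delta(t)+\frac{|z|^2}{8(1+|z|^2)}<\frac12,\qquad U(t,y)=\int W(\theta-\epsilon x)\varphi(x)\,dx,$$
$$A_0=t\big(a(\theta)+5|z|^2\big)+U .$$

Choose $M$ larger than $\max W$ and than the maximum of $a+5|z|^2$ on $\Pi=[-3,7]\times\{|z|\le1\}$. Let $\chi$ be smooth, with $\chi(s)=s$ for $s\le M$, $\chi'(s)>0$ for $s<M+1$, and $\chi$ equal to a constant $M'$ on $[M+1,\infty[$. Note that $M'>M>3$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ near $0$, less than $1$ on $[0,\frac18[$, and equal to $1$ on $[\frac18,\infty[$. Set
$$A_1=(1+t)\,\chi\Big(\frac{A_0}{1+t}\Big),\qquad A=\zeta(t)(A_1-1)+(1-\zeta(t))u_n .$$
We have $A_1=A_0$ for $y\in\Pi$, and $A_1=M'(1+t)$ near the positive $u_n$-axis. Hence $A\in C^\infty(\mathbb R^n)$.

**Lemma 3.2.** *The function $A$ satisfies (3.1), and $\Phi_\lambda$ has no critical point for $\lambda\in K$. Moreover, if $\lambda\in K$, $\theta\in[-3,4]$ and $z=0$, then*
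$$\partial_\theta A_0\le-t\qquad\text{or}\qquad|\partial_tA_0-\lambda|\ge\tfrac12\beta(t). \tag{3.3}$$

*Proof.* The difference $A-t\chi(a+5|z|^2)$ is bounded. The coefficient $\chi(a+5|z|^2)$ is continuous on the sphere and equals $3$ on the equator. It is less than $-1$ at the antipodal points $y=(-2,0)$ and $y=(6+\frac18,0)$. This gives (3.1), with $\mathcal L$ the line through these two points.

Put $L=\int w(\theta-\epsilon x)\varphi(x)\,dx\ge0$. Then
$$\partial_\theta A_0=ta'-L,\qquad|\partial_tU|\le|\delta'|L,\qquad|z\cdot\nabla_zU|\le L\min\{\tfrac1{16},\tfrac14|z|^2\}. \tag{3.4}$$
Also $L\ge1$ for $\theta\in[-3,4]$, and $L=U=0$ for $\theta\ge\frac{11}2$.

We first prove (3.3). If $L\ge2t$, the first alternative holds. If $L<2t$, then (3.2) forces $d_K(\theta)>\beta-\delta$. Since $|a(\theta)-\lambda|\ge\min\{d_K(\theta),2\}$, we obtain
$$|\partial_tA_0-\lambda|\ge\beta-\delta-2t|\delta'|\ge\tfrac12\beta .$$

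Now fix $\lambda\in K$. The origin is not critical, because $A=u_n$ near it. A point $u\ne0$ is critical for $\Phi_\lambda$ exactly when it is critical for the restriction of $A$ to its sphere and $\partial_tA=\lambda$.

**Case 1: $t\ge\frac18$.** At the north pole, and wherever $\chi'$ vanishes, $\partial_tA=M'>1$. At any other critical point of the restriction, $\nabla_yA_0=0$. The equation $ta'=L$ then implies $\theta\in[-3,4]\cup\{6\}$ and $L\le t$. By (3.4), $z\cdot\nabla_zA_0\ge9t|z|^2$, so $z=0$. If $\theta=6$, then $\partial_tA=-2$. If $\theta\in[-3,4]$, then $\partial_tA\ne\lambda$ by (3.3).

**Case 2: $0<t<\frac18$.** By (3.4),
$$(y-(6,0))\cdot\nabla_yA_0\ge(6-\theta)(L-ta')-\tfrac1{16}L\ge0 .$$
Indeed, $ta'\le L/2$ for $\theta<\frac{11}2$, while $L=0$ and $(\theta-6)a'\ge0$ for $\theta\ge\frac{11}2$. So $A_1$ is nondecreasing along meridians from south to north. Since $\zeta<1$, the restriction of $A$ to the sphere can be critical only at the poles. At the north pole,
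$$\partial_tA=\zeta M'+\frac{1-\zeta}{2\sqrt t}+\zeta'\big(M'(1+t)-1-\sqrt t\big)>1 .$$
At the south pole,
$$\partial_tA=-2\zeta-\frac{1-\zeta}{2\sqrt t}+\zeta'\big(\sqrt t-2t-1\big)<0 .$$
Neither value lies in $K$. □

*Proof of Theorem 3.1(a).* Here $n=2$ and there is no variable $z$. Take
$$\beta(t)=\min\Big\{\frac12,\frac1{\sqrt t\,\alpha(\sqrt t)}\Big\},\qquad w_*(\theta)=2\,\big|\{t>0:\beta(t)\ge d_K(\theta)\}\big|\quad(\theta\notin K).$$
For every $R$, the integral of $w_*$ over a gap of $K$ of length $\ell$ is
$$2\int_0^\infty\min\{\ell,2\beta(t)\}\,dt\le2\ell R^2+8T(R).$$
It is therefore at most $8h(\ell)$. The two unbounded components of $\mathbb R\setminus K$ contribute $4\int_0^\infty\beta<\infty$. As $K$ is thin, $w_*$ is integrable. Let $\delta(t)=\int_t^\infty\delta_1$, where $\delta_1$ is smooth and $0<\delta_1(s)\le\beta(s)/(6(1+s)^2)$. Then (3.2) holds.

On bounded ranges of $\theta$ we have, with $c_1>0$,
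$$|\nabla\Phi_\lambda|\ge\max\{2\sqrt t\,|\partial_tA-\lambda|,\ c_1|\partial_\theta A|/\sqrt t\}.$$
Outside a fixed bounded range, $\partial_tA=M'$ for $t\ge1$.

For $\theta\notin[-2,3]$ the function $L$ is bounded. There the pair $(\partial_tA,\,t^{-1}\partial_\theta A)$ converges uniformly to $(\chi\circ a,(\chi\circ a)')$ as $t\to\infty$. Since $\chi\circ a$ has no critical value in $[0,1]$, it follows that $|\nabla\Phi_\lambda|\to\infty$ in this region, uniformly in $\lambda\in[0,1]$.

For $\theta\in[-2,3]$ and $\lambda\in K$, (3.3) gives $|\nabla\Phi_\lambda(u)|\ge1/\alpha(|u|)$ when $|u|$ is large. On bounded sets of $u$, Lemma 3.2 and the compactness of $K$ give a positive lower bound. This proves the stated inequality. In particular $(C_c^\alpha)$ holds for $\lambda\in K$, since no sequence (1.1) exists.

Finally, let $\lambda\in[0,1]\setminus K$ and $\theta\in[-2,3]$, with $t$ large. If $|\theta-\lambda|\le d_K(\lambda)/2$, then $L$ is bounded and $\partial_\theta A\ge t/2$. Otherwise, either $L\ge2t$ and $\partial_\theta A\le-t$, or $|\partial_tA-\lambda|\ge(d_K(\lambda)-\beta(t))/2$. So $|\nabla\Phi_\lambda(u)|\to\infty$ as $|u|\to\infty$, and $(C_c^\alpha)$ holds again. □

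*Proof of Theorem 3.1(b).* We apply Lemma 3.2 to a self-similar set. We then compose $A$ with a diffeomorphism which preserves $|u|$ and spreads the fine oscillations of $A$ over the sphere.

**Step 1: the data.** For an integer $\nu\ge2$, put
$$q=\nu^m,\qquad\tau=\frac1{2q},\qquad\rho=\frac1{2\nu},\qquad b=\frac{\tau^{1/r}}\rho,\qquad\sigma=\frac\tau{b^2},$$
with $1/r=0$ if $r=\infty$. Since $\tau\ge\rho^m$ and $r\ge2m$, we have $b\ge2$ and $\sigma\le1/(8q)$. Let
$$Q=[-1,2]\times[-\tfrac1m,\tfrac1m]^{m-1},\qquad S_i(\theta,z)=(i/q+\sigma\theta,\ \sqrt\sigma\,z),\quad0\le i<q .$$
The boxes $S_iQ$ are disjoint and lie in the interior of $Q$. For a word $I$ of length $j\ge0$, the corresponding composition has the form $S_I(\theta,z)=(\theta_I+\sigma^j\theta,\sigma^{j/2}z)$. For fixed $j$, the intervals $\theta_I+\sigma^j[-2,3]$ are disjoint.

The set $K=\bigcap_j\bigcup_{|I|=j}(\theta_I+\sigma^j[0,1])$ has Hausdorff dimension
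$$\frac{\log q}{\log(1/\sigma)}=\frac{m\log\nu}{(1-2/r)\log(2\nu^m)+2\log(2\nu)} .$$
This tends to $d(n,r)$ as $\nu\to\infty$. Fix $\nu$ so that it exceeds $d$. Constants may now depend on $\nu$.

Define $g>0$ by $b^{-2g}=\sigma$. Let $\xi\ge0$ be smooth, supported in $[-1,2]$ and equal to $1$ on $[-\frac12,\frac32]$. Take
$$\beta(t)=\tfrac12(1+t)^{-g},\qquad\delta=\frac\beta{2+4g},\qquad w_*(\theta)=2b^2\sum_Ib^{2|I|}\,\xi\Big(\frac{\theta-\theta_I}{\sigma^{|I|}}\Big).$$
The words of length $j$ contribute $C(q\tau)^j=C2^{-j}$ to $\int w_*$, and $w_*$ is smooth outside $K$. If $b^{2j}\le1+t<b^{2j+2}$ and $d_K(\theta)\le\beta(t)$, then $d_K(\theta)\le\sigma^j/2$, so $w_*(\theta)\ge2b^{2j+2}\ge2t$. Thus (3.2) holds. Let $A$ be the resulting function.

**Step 2: the diffeomorphism.** Choose $q$ homotheties $H_i$ of ratio $\rho$ such that the boxes $H_iQ$ are disjoint and interior to $Q$. If $m=1$, number them from left to right.

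The families of embeddings $(H_i)$ and $(S_i)$ are isotopic through disjoint embeddings: shrink the boxes, move them, and expand them again. By isotopy extension, there is a smooth family $(\psi_s)_{s\in\mathbb R}$ of diffeomorphisms of $\mathbb R^m$, supported in a compact subset of the interior of $Q$, such that
$$\psi_s=\mathrm{id}\ \ (s\le\tfrac13),\qquad\psi_s=\psi_1\ \ (s\ge\tfrac23),\qquad\psi_1\circ H_i=S_i\ \text{ on }Q .$$
Put $\Psi_s=\psi_s$ for $s\le1$. For $s\ge1$, define recursively
$$\Psi_s=\psi_1\ \text{ outside }\bigcup_iH_iQ,\qquad\Psi_s\circ H_i=S_i\circ\Psi_{s-1}\ \text{ on }Q .$$
Each $\Psi_s$ is the identity near $\partial Q$, so the definitions match and give a smooth family of diffeomorphisms. Set
$$\tilde A(t,y)=A(t,\Psi_s(y)),\qquad s=\log_b|u| .$$

The change of variables is a diffeomorphism of $\mathbb R^n$ which preserves $|u|$. It is the identity for $|u|\le1$ and for $y\notin Q$. Hence $\tilde A-\lambda|u|^2$ has no critical point for $\lambda\in K$. The equator and the two directions of $\mathcal L$ lie outside $Q$, so $\tilde A$ satisfies (3.1).

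**Step 3: the derivatives.** It suffices to consider $R=|u|\ge1$.

If $y\notin Q$, then either $\epsilon$ is bounded below, or $d_K(\theta)\ge1$ and $W$ is smooth on the range of integration. So $A/t$ has bounded derivatives of every order with respect to $(\log t,u/|u|)$. This gives $D^k\tilde A=O(R^{2-k})$.

Now let $y\in Q$. By continuity, we may assume that $s$ is not an integer and that $y$ is not on the boundary of any $H_IQ$. Let $j\le s$ be the largest integer such that $y=H_I(y')$ with $|I|=j$ and $y'\in Q$. Then $s<j+1$ or $y'\notin\bigcup_iH_iQ$. In both cases, near the point under consideration,
$$\Psi_s(y)=S_I(\theta',z'),\qquad(\theta',z')=\psi_{s-j}(y').$$

For $\theta'\in[-2,3]$, the function $b^{-2j}w(\theta_I+\sigma^j\theta')$ is the sum of $w_*(\theta')$ and a smooth function. The first term comes from the words extending $I$. The second comes from $w_1$ and the shorter words, and each of its derivatives is bounded independently of $I$. Since $\sigma b^2=\tau$, we obtain
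$$\tilde A=\text{const}+\theta_I|u|^2+t\sigma^j(\theta'+5|z'|^2)+\tau^j\!\int W_I(\theta'-\epsilon'x)\varphi(x)\,dx, \tag{3.5}$$
where
$$\epsilon'=\sigma^{-j}\delta(t)+\frac{|z'|^2}{8(1+\sigma^j|z'|^2)}<\frac12 .$$
The functions $W_I$ are uniformly bounded on $[-2,3]$. Their derivatives of each order are uniformly bounded on the part of $[-2,3]$ where $d_K\ge\sigma/2$. The derivatives of $\epsilon'$ with respect to $(\log t,z')$ are also uniformly bounded.

If $s<j+1$, then $\sigma^{-j}\delta(t)$ is bounded below. Otherwise $(\theta',z')\notin\bigcup_iS_iQ$, so $|z'|\ge\sqrt\sigma/m$ or $d_K(\theta')\ge\sigma$. Hence, for a fixed $c_2\in\,]0,\sigma/2]$, either $\epsilon'\ge c_2$, or $\epsilon'<c_2$ and $d_K(\theta')\ge\sigma$. In the first case we put the derivatives of the integral in (3.5) on $\varphi$, and in the second on $W_I$. In both cases the integral has uniformly bounded derivatives of every order with respect to $(\log t,\theta',z')$.

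Since $R\ge b^j$, we have $\tau^j\le\sigma^jR^2$. The derivatives of $\psi$ are bounded on $\mathbb R\times Q$. So the last two terms of (3.5) have derivatives $O(\sigma^jR^2)$ of every order with respect to $(\log t,y')$. The derivatives of order $k$ of the map $u\mapsto(\log t,y')$ are $O((\rho^jR)^{-k})$. For $2\le k\le r$, we conclude that
$$|D^k\tilde A|\le C_k\big(1+\sigma^j\rho^{-jk}R^{2-k}\big)\le C_k\big(1+\tau^j(\rho b)^{-jk}\big)=C_k\big(1+\tau^{j(1-k/r)}\big)\le2C_k .$$
Thus $\tilde A$ has all the required properties. □

## 4. Applications

Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain. We consider
$$-\Delta u=\lambda u+\nabla_\xi G(x,u)\quad\text{in }\Omega,\qquad u:\Omega\to\mathbb R^l, \tag{4.1}$$
with homogeneous Dirichlet or Neumann conditions. Eigenvalues are those of $-\Delta$ on $L^2(\Omega;\mathbb R^l)$, counted with multiplicity. We make the following assumptions, uniformly in $\lambda\in\Lambda$, $x\in\bar\Omega$ and $\xi\in\mathbb R^l$.

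(H1) The derivatives $D_\xi^jG$ are continuous on $\bar\Omega\times\mathbb R^l$ for $0\le j\le r$, and bounded for $2\le j\le r$. Moreover $\mu_-\le\lambda+D^2_\xi G\le\mu_+$ as symmetric matrices.

(H2) There are constant symmetric matrices $\mu_-\le Q_1\le Q_2\le\mu_+$ such that
$$\tfrac12Q_1\xi\cdot\xi-C\le\tfrac\lambda2|\xi|^2+G(x,\xi)\le\tfrac12Q_2\xi\cdot\xi+C .$$
The operators $-\Delta-Q_1$ and $-\Delta-Q_2$ are invertible and have the same number of negative eigenvalues.

**Theorem 4.1.** *Let $n$ be the number of eigenvalues in $[\mu_-,\mu_+]$. Assume (H1) and (H2) with $\max\{2,2n-2\}\le r\le\infty$. Then the set of $\lambda\in\Lambda$ for which (4.1) has no weak solution is empty if $n\le1$, and has upper box dimension at most $d(n,r)$ if $n\ge2$.*

Let $V$ be the sum of the eigenspaces for the eigenvalues in $[\mu_-,\mu_+]$, with the $L^2$ norm. Put $q_i(u)=\frac12\int_\Omega(|\nabla u|^2-Q_iu\cdot u)$. The main step is the saddle point reduction of Amann [1], with bounds on the derivatives.

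**Lemma 4.2.** *There is a $C^r$ family $f_\lambda:V\to\mathbb R$ satisfying (S), whose critical points give weak solutions of (4.1), and such that $q_2-C\le f_\lambda\le q_1+C$ on $V$.*

*Proof.* Enlarge $[\mu_-,\mu_+]$ slightly, without changing $V$, so that (H1) holds for $\lambda$ near $\Lambda$. Let $\bar\mu$ be the midpoint of this interval and $\omega$ its half-length. Let $P$ be the orthogonal projection onto $V$, and put
$$\mathcal K=(-\Delta-\bar\mu)^{-1}(I-P),\qquad\mathcal N_\lambda(u)=(\lambda-\bar\mu)u+\nabla_\xi G(\cdot,u),$$
the inverse being taken on $V^\perp$. On $L^2$, the map $\mathcal N_\lambda$ is $\omega$-Lipschitz and $\omega\|\mathcal K\|<1$. So for each $v\in V$ the equation
$$u=v+\mathcal K\mathcal N_\lambda(u) \tag{4.2}$$
has a unique solution $u=u(\lambda,v)$.

Let $\mathcal M(x)$ be a measurable matrix field of norm at most $\omega$. Then $I-\mathcal K\mathcal M$ is invertible on $L^2$, uniformly in $\mathcal M$. The operator $\mathcal K$ maps $L^p$ boundedly into $W^{2,p}$ for $2\le p<\infty$. A finite bootstrap in the equation $z=z_0+\mathcal K\mathcal Mz$ therefore shows that $(I-\mathcal K\mathcal M)^{-1}$ is also uniformly bounded on $C(\bar\Omega;\mathbb R^l)$.

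Writing $\mathcal N_\lambda(u)=\mathcal N_\lambda(0)+\mathcal Mu$, we get $\|u\|_\infty\le C(1+|v|)$. By the implicit function theorem, $u(\lambda,v)$ is of class $C^{r-1}$ with values in $C(\bar\Omega;\mathbb R^l)$. By (4.2), the same is true with values in $H^1$.

Let $R\ge1$, and use the variables $(s,v)=(R\lambda,v)$ on $|v|\le R$. We claim that the derivatives of $u$ of orders $1$ to $r-1$ are bounded in the sup norm, independently of $R$. Differentiating (4.2) $k$ times expresses $(I-\mathcal K\mathcal N_\lambda'(u))\partial^ku$ through three kinds of terms:

- derivatives of $v$;
- terms $R^{-1}\mathcal K\partial^{k-1}u$;
- images under $\mathcal K$ of $D_\xi^jG$, with $3\le j\le k+1$, applied to derivatives of $u$ of orders between $1$ and $k-1$.

Since $\|u\|_\infty\le CR$, the claim follows by induction.

Let
$$J_\lambda(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-\tfrac\lambda2|u|^2-G(x,u)\Big),\qquad f_\lambda(v)=J_\lambda(u(\lambda,v)).$$
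By (4.2), $J_\lambda'(u)$ vanishes on $V^\perp$. Hence
$$\nabla_vf=(-\Delta-\bar\mu)v-P\mathcal N_\lambda(u),\qquad\partial_\lambda f=-\tfrac12\|u\|_2^2\le-\tfrac12|v|^2 .$$
So $f$ is of class $C^r$, and its critical points give solutions. The functions $\nabla_vf$ and $\partial_sf=-\|u\|_2^2/(2R)$ are $O(R)$. By the claim, their derivatives of orders $1$ to $r-1$ in $(s,v)$ are bounded. Taking $R=1+|v|$ at each given point yields (S).

Let $V_-$ and $V_+$ be the parts of the energy space corresponding to the eigenvalues below $\mu_-$ and above $\mu_+$. Write $u=v+u_-+u_+$. The functional $J_\lambda$ is concave along $V_-$ and convex along $V_+$, so
$$J_\lambda(v+u_+)\le f_\lambda(v)\le J_\lambda(v+u_-).$$
The spaces $V_-,V,V_+$ are orthogonal for each $q_i$, and $q_i$ is negative definite on $V_-$ and positive definite on $V_+$. Hence (H2) gives $q_2(v)-C\le f_\lambda(v)\le q_1(v)+C$. □

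*Proof of Theorem 4.1.* By (H2) and the last paragraph, $q_1$ and $q_2$ are nondegenerate on $V$ and have the same index there. Let $V_1$ be the negative space of $q_1|_V$ and $V_2$ the positive space of $q_2|_V$. Since $q_2\le q_1$, we have $V=V_1\oplus V_2$. Uniformly in $\lambda$, the function $f_\lambda$ tends to $-\infty$ on $V_1$ and to $+\infty$ on $V_2$.

If $V_1$ or $V_2$ is trivial, and in particular if $n\le1$, then $f_\lambda$ has an extremum for every $\lambda$. Otherwise let $D$ be a large ball of $V_1$, $D_0$ its boundary, and $\gamma_0$ the identity. By the Brouwer degree, every $\gamma\in\Gamma$ meets $V_2$. So (G) holds, and Theorem 2.4 applies. □

**Example.** The exponent in Theorem 4.1 cannot be lowered for any $n\ge2$ and $r\ge2n-2$. Take $l=n$, Neumann conditions, $\Lambda=[0,1]$ and $G=-A/2$, with $A$ given by Theorem 3.1(b). By (3.1),
$$p_2(\xi)-C\le A(\xi)-\lambda|\xi|^2\le p_1(\xi)+C,$$
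where $p_2=|\xi|^2-C\xi_n^2$ and $p_1=-\frac12|\xi|^2+C\operatorname{dist}(\xi,\mathcal L)^2$. Thus $p_2\le p_1$. Both forms are positive definite on $\{\xi_n=0\}$ and negative definite on $\mathcal L$, so both are nondegenerate of index one.

Define $Q_i$ by $Q_i\xi\cdot\xi=-p_i(\xi)$, and choose $\mu_-<0<\mu_+$ satisfying the matrix bounds in (H1) and (H2). Scale $\Omega$ so that its first positive Neumann eigenvalue exceeds $\mu_+$. Then (H1) and (H2) hold, with exactly $n$ eigenvalues in $[\mu_-,\mu_+]$.

If $u$ solves (4.1) and has mean $\bar u$, testing with $u-\bar u$ gives $\|\nabla u\|_2^2\le\mu_+\|u-\bar u\|_2^2$. So $u$ is constant, and its value is a critical point of $A-\lambda|\xi|^2$. Hence (4.1) has no solution on a set of parameters whose dimension is as close to $d(n,r)$ as we wish.

For a single equation we obtain the following statement. We do not claim that its exponent is optimal in the scalar case.

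**Corollary 4.3.** *Let $g\in C^\infty(\mathbb R)$ have bounded derivatives of every positive order, and let $f\in C(\bar\Omega)$. Let $l_-$ and $l_+$ be the lower and upper limits of $2s^{-2}\int_0^sg$ as $|s|\to\infty$. Suppose that*
$$\mu_k<\lambda_0+l_-\le\lambda_1+l_+<\mu_{k+1}$$
*for two consecutive Dirichlet eigenvalues. Let $n$ be the number of eigenvalues in $[\lambda_0+\inf g',\ \lambda_1+\sup g']$. Then the problem*
$$-\Delta u=\lambda u+g(u)+f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega$$
*has a weak solution for every $\lambda\in\Lambda$ if $n\le1$. If $n\ge2$, it has one for all $\lambda\in\Lambda$ outside a set of upper box dimension at most $(n-1)/(n+1)$.*

*Proof.* We have $\inf g'\le l_-\le l_+\le\sup g'$. For small $\varepsilon>0$, apply Theorem 4.1 with $r=\infty$, $G(x,s)=\int_0^sg+f(x)s$, $Q_1=\lambda_0+l_--\varepsilon$ and $Q_2=\lambda_1+l_++\varepsilon$, enlarging the given interval by $\varepsilon$ at both ends. □

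## References

[1] H. Amann, *Saddle points and multiple solutions of differential equations*, Math. Z. 169 (1979), 127–166.

[2] S. M. Bates, A. Norton, *On sets of critical values in the real line*, Duke Math. J. 83 (1996), 399–413.

[3] G. Cerami, *Un criterio di esistenza per i punti critici su varietà illimitate*, Istit. Lombardo Accad. Sci. Lett. Rend. A 112 (1978), 332–336.

[4] D. G. Costa, A. S. Oliveira, *Existence of solution for a class of semilinear elliptic problems at double resonance*, Bol. Soc. Brasil. Mat. 19 (1988), 21–37.

[5] S. T. Dinh, T. S. Pham, *The mountain pass theorem in terms of tangencies*, arXiv:2105.07138.

[6] C. L. Dolph, *Nonlinear integral equations of the Hammerstein type*, Trans. Amer. Math. Soc. 66 (1949), 289–307.

[7] A. R. El Amrouss, N. Tsouli, *A generalization of Ekeland's variational principle with applications*, Electron. J. Differ. Equ. Conf. 14 (2006), 173–180.

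[8] L. Jeanjean, *On the existence of bounded Palais-Smale sequences and application to a Landesman-Lazer-type problem set on $\mathbb R^N$*, Proc. Roy. Soc. Edinburgh Sect. A 129 (1999), 787–809.

[9] L. Jeanjean, J. F. Toland, *Bounded Palais-Smale mountain-pass sequences*, C. R. Acad. Sci. Paris Sér. I 327 (1998), 23–28.

[10] K. Kurdyka, *On a subanalytic stratification satisfying a Whitney property with exponent 1*, Lecture Notes in Math. 1524, Springer (1992), 316–322.

[11] K. Kurdyka, A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math. 43 (2006), 137–177.

[12] M. Schechter, *A bounded mountain pass lemma without the (PS) condition and applications*, Trans. Amer. Math. Soc. 331 (1992), 681–703.

[13] M. Struwe, *The existence of surfaces of constant mean curvature with free boundaries*, Acta Math. 160 (1988), 19–64.

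[14] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935), 514–517.

[15] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. 264 (1983), 495–515.

[16] C.-K. Zhong, *On Ekeland's variational principle and a minimax theorem*, J. Math. Anal. Appl. 205 (1997), 239–250.
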